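# The Error Floor of Polyak Stepsizes for Convex $(L_0,L_1)$-Smooth Optimization with Inexact Gradient Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev and Stonyakin proposed two Polyak-type methods for convex $(L_0,L_1)$-smooth minimization. Both use the exact optimality gap and a unit vector within distance $\delta$ of the normalized gradient. The first method was shown to reach accuracy $\varepsilon$ for $\delta$ of order $\varepsilon$. The second, adaptive one was left without analysis. We determine the error floor of each method, that is, the gap that can remain after any number of iterations, in the worst case over all dimensions and adversarial errors. Let $R$ bound the initial distance. The first method divides the gap by an a priori gradient bound $M$. For fixed $L_0,L_1,R,M$ and $\delta\to0$, its floor is
$$L_0R^2\left(\frac{\delta L_0R}{2M}\right)^{4/\delta^2+O(1/\delta)} .$$
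Its largest admissible error is therefore $(1+o(1))\sqrt{2\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)}$. For $\delta\le1/4$, the floor of the adaptive method is
$$\Theta\!\left(\frac{\delta^2L_0R^2}{1+\delta L_1R}\right)e^{\Theta(\delta^3L_1R)}$$
with absolute constants, so at high accuracy it tolerates only errors of order $\sqrt\varepsilon$. The lower bounds come from explicit examples on which the methods enter a cycle of period two.

**Keywords:** Polyak Stepsize · Inexact Gradient · Generalized Smoothness · Lower Bounds.

## 1 Introduction

### 1.1 Related Works

The $(L_0,L_1)$-smoothness condition [17, 1] lets the curvature of a function grow with its gradient norm. For convex functions in this class, gradient descent with normalized or Polyak stepsizes reaches accuracy $\varepsilon$ in $O(L_0R^2/\varepsilon+L_1^2R^2)$ iterations [2, 12]. The optimal complexity with exact gradients is known up to a logarithm [10].

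Some oracles provide only an approximate direction of the gradient. The comparison oracle [16] is an example. Kovalev and Stonyakin [6] studied this setting under $(L_0,L_1)$-smoothness, with a bound $\delta$ on the error in the normalized gradient. Their analysis of normalized gradient descent needs $\delta=O(\sqrt\varepsilon)$, and that of their Polyak method needs $\delta=O(\varepsilon)$. They also introduced an adaptive Polyak method, which was faster in their experiments, and left its convergence open. For Lipschitz gradients, Richtárik and Mahran [9] later obtained acceleration from directions combined with line and plane searches. Their analysis allows direction errors of order $\varepsilon^{1/4}$.

A related model is Polyak's relative error [8], in which the gradient norm is also known approximately. There, Vernimmen and Glineur [15] bound the gradient norms produced by gradient descent, and regularization gives guarantees on function values [14]. Vasin and Gasnikov [13] show that any fixed relative error slows down all linear-span methods. These results concern convergence rates. They do not say whether a Polyak method that lacks the gradient norm converges for a fixed $\delta>0$, or how large $\delta$ may be for a given accuracy.

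We answer these questions for both Polyak methods of [6], using several known ideas. The hard functions are specified by interpolation, as in [11]. The interpolant is the conjugate of a strongly convex function on a polytope, a device applied to $(L_0,L_1)$-smooth lower bounds in [10]. Cycles as certificates of non-convergence are studied in [3], and long descent paths in high dimension in [4].

### 1.2 Our Contribution

All results concern convex functions, adversarial errors and unrestricted dimension.

1. For the Polyak method with constant $M$, we find the error floor as $\delta\to0$ with the other parameters fixed. The leading constants in both its base and its exponent are exact (Theorem 1).
2. This raises the admissible error from order $\varepsilon$ to $(1+o(1))\sqrt{2\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)}$ and shows that it can be raised no further. If $\delta$ is smaller than this threshold by a fixed factor, $O(\varepsilon^{-1}\ln^{3/2}(1/\varepsilon))$ iterations suffice (Corollary 1).
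3. For the adaptive method with $\delta\le1/4$, we prove a convergence rate and two-sided bounds on the floor for all $L_0,L_1,R$ (Theorem 2). At high accuracy this method is far less tolerant of errors than the first. For fixed $\delta$, its floor is exponential in $L_1R$.

The lower bounds apply to these methods. They are not bounds on the oracle complexity of the problem class.

## 2 Problem Statement and Assumptions

We minimize $f:\mathbb R^d\to\mathbb R$ from a starting point $x_0$. Throughout, $L_0>0$, $L_1\ge0$, $R>0$ and $0<\delta<1$.

**Assumption 1 (Convexity).** *The function $f$ is convex and differentiable, and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. The value $f^*=f(x^*)$ is known.*

**Assumption 2 ($(L_0,L_1)$-smoothness).** *For all $x,y$,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{z\in[x,y]}\|\nabla f(z)\|\Big)\|x-y\|.$$

**Assumption 3 (Inexact direction).** *At a point $x$ with $\nabla f(x)\neq0$, the oracle returns $f(x)$ and a unit vector $\tilde g(x)$ such that*
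$$\Big\|\tilde g(x)-\frac{\nabla f(x)}{\|\nabla f(x)\|}\Big\|\le\delta .$$

With $\sigma:=1-\delta^2/2$, the last condition is equivalent to $\langle\tilde g(x),\nabla f(x)\rangle\ge\sigma\|\nabla f(x)\|$.

An *instance* is a tuple $(d,f,x_0,\tilde g)$ satisfying Assumptions 1–3. Both methods have the form
$$x_{k+1}=x_k-h_k\tilde g(x_k),\qquad h_k=H(\Delta_k),\qquad \Delta_k:=f(x_k)-f^*,\tag{1}$$
where $H:(0,\infty)\to(0,\infty)$ is nondecreasing. A method stops if it hits a minimizer. Its *error floor* and its *admissible error* are
$$E(\delta):=\sup_{\text{instances}}\ \inf_{k\ge0}\Delta_k,\qquad \delta^*(\varepsilon):=\sup\{\delta:E(\delta)\le\varepsilon\}.$$
The function $E$ is nondecreasing.

Let $\nu\approx0.567$ solve $\nu e^\nu=1$. We use three known inequalities. The first is from [1] and the second from [2]. For the third, see [6] or [10, Lemma A.1(b)].

**Lemma 1.** *Under Assumptions 1 and 2, for all $x,y$,*
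$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}{2}e^{L_1\|y-x\|}\|y-x\|^2,\tag{2}$$
$$\frac{\nu\|\nabla f(x)\|^2}{2(L_0+L_1\|\nabla f(x)\|)}\le f(x)-f^*,\tag{3}$$
$$\|\nabla f(x)\|\le M_{\max}:=\frac{L_0}{L_1}\big(e^{L_1R}-1\big)\quad\text{if }\|x-x^*\|\le R.\tag{4}$$

For $L_1=0$ we set $M_{\max}=L_0R$. In all cases $M_{\max}\ge L_0R$. We also write
$$G_k:=\|\nabla f(x_k)\|,\quad R_k:=\|x_k-x^*\|,\quad \xi_k:=\frac{\langle\nabla f(x_k),x_k-x^*\rangle}{G_k},\quad \bar\Delta:=8\delta^2L_0R^2e^{4\delta L_1R}.$$

The next lemma is the standard distance argument for normalized methods [7, 6]. It gives progress only while the gap exceeds $\bar\Delta$.

**Lemma 2.** *On any instance, iteration (1) satisfies $\Delta_k/G_k\le\xi_k\le R_k$ and*
$$R_{k+1}^2\le R_k^2-2h_k\xi_k+2\delta h_kR_k+h_k^2.\tag{5}$$
*If $R_k\le R$, $h_k\le\Delta_k/G_k$ and $\Delta_k>\bar\Delta$, then $\xi_k>4\delta R$ and $R_{k+1}^2\le R_k^2-h_k\xi_k/2$.*

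*Proof.* See Subsection 6.1.

## 3 Gradient Descent with Polyak Stepsizes

The first method replaces the unknown gradient norm in the Polyak stepsize by a constant.

> **Algorithm 1** (Polyak stepsizes, [6, Algorithm 2]).
> **Input:** $x_0$, $f^*$ and a constant $M\ge M_{\max}$.
> For $k=0,1,\dots$, set $x_{k+1}=x_k-\dfrac{f(x_k)-f^*}{M}\,\tilde g(x_k)$.

**Theorem 1.** *Consider Algorithm 1 under Assumptions 1–3, and put $\theta:=\dfrac{\delta L_0R}{2M}$.*

1. ***Lower bound.*** *For every $\delta\le1/4$ there is an instance with $L_0$-Lipschitz gradient on which $G_k\le M$ for all $k$, the iterates enter a cycle of period two, and*
$$\Delta_k\ge L_0R^2\,\theta^{\,4/\delta^2+15}\qquad\text{for all }k.$$
2. ***Upper bound.*** *There are $C,\delta_0>0$, depending only on $L_0,L_1,R,M$, with the following property. If $\delta\le\delta_0$ and*
$$\varepsilon\ge L_0R^2\,\theta^{\,4/\delta^2-C/\delta},$$
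*then on every instance $\Delta_k\le\varepsilon$ for some $k\le C\varepsilon^{-1}\delta^{-3}\ln(1/\delta)$.*

*In particular, $E(\delta)=L_0R^2\,\theta^{\,4/\delta^2+O(1/\delta)}$ as $\delta\to0$.*

*Proof.* See Subsection 6.3.

The factor $2$ in $\theta$ is exact. Replacing it by another constant would shift the exponent by an amount of order $1/(\delta^2\ln(1/\delta))$, which exceeds the error term.

**Corollary 1.** *Fix $L_0,L_1,R$ and $M\ge M_{\max}$. As $\varepsilon\to0$, Algorithm 1 has*
$$\delta^*(\varepsilon)=(1+o(1))\sqrt{\frac{2\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}} .$$
*If $\delta$ is at most $a$ times this square root, for a fixed $a\in(0,1)$, then accuracy $\varepsilon$ is reached in $O(\varepsilon^{-1}\ln^{3/2}(1/\varepsilon))$ iterations.*

*Proof.* See Subsection 6.3.

For comparison, Theorem 2 of [6] requires $\delta<\nu\varepsilon/(16L_0R^2)$ when $R=\|x_0-x^*\|$.

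The formula has the following informal explanation. The oracle can make $R_k$ grow like $\Delta_k^{-\delta^2/4}$ while the gap decreases. An oscillation of width $h_k$ creates a gradient of size $L_0h_k/2$, behind which the oracle can hide a slope $\delta L_0h_k/2$. The slope toward the minimizer is $\Delta_k/R_k$, so it can be hidden once $R_k$ reaches $2M/(\delta L_0)=R/\theta$. By then the gap has shrunk by the factor $\theta^{4/\delta^2}$.

Neither the gap nor the distance need be monotone. The upper bound therefore uses a potential that combines both with the gradient norm. It rests on the following estimate, where $[t]_+=\max\{t,0\}$.

**Lemma 3.** *Consider a step of Algorithm 1 with $\Delta_k,\Delta_{k+1}>0$ and $G_k,G_{k+1}\le\Gamma$. Put*
$$L:=(L_0+L_1\Gamma)e^{2L_1\Gamma/L_0},\qquad s:=\frac{G_k}{Lh_k},\qquad U_k:=\ln\Delta_k+\frac{3G_k}{2M}.$$
*Then*
$$U_{k+1}-U_k\le\frac{Lh_k}{M}\Big(-\sigma s+\frac{[1-s]_+^2}{s}+\frac32\delta\Big).$$

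*Proof.* See Subsection 6.2.

## 4 Gradient Descent with Adaptive Polyak Stepsizes

The second method replaces $M$ by the largest gradient norm compatible with (3).

> **Algorithm 2** (adaptive Polyak stepsizes, [6, Algorithm 3]).
> **Input:** $x_0$, $f^*$, $L_0$, $L_1$.
> For $k=0,1,\dots$, let $M_k>0$ solve $\dfrac{\nu M_k^2}{2(L_0+L_1M_k)}=f(x_k)-f^*$, and set $x_{k+1}=x_k-\dfrac{f(x_k)-f^*}{M_k}\,\tilde g(x_k)$.

**Theorem 2.** *Consider Algorithm 2 under Assumptions 1–3, with $\delta\le1/4$.*

1. ***Convergence rate.*** *If $\varepsilon\ge8\delta^2L_0R^2e^{4\delta L_1R}$, then on every instance $\Delta_k\le\varepsilon$ for some*
$$k\le\frac{16L_0R^2}{\varepsilon}+64L_1^2R^2 .$$
2. ***Error floor.*** *There are absolute constants $c,C>0$ such that*
$$c\,\frac{\delta^2L_0R^2}{1+\delta L_1R}\,e^{c\,\delta^3L_1R}\ \le\ E(\delta)\ \le\ C\,\frac{\delta^2L_0R^2}{1+\delta L_1R}\,e^{C\delta^3L_1R}.$$
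*Without the exponential factor, the lower bound is attained by a quadratic function on $\mathbb R^2$.*

*Proof.* See Subsection 6.4.

Within the range $\delta\le1/4$, the floor thus has three regimes.

| Direction error | Floor of Algorithm 2 |
|---|---|
| $\delta\le(L_1R)^{-1}$ | $\Theta(\delta^2L_0R^2)$ |
| $(L_1R)^{-1}\le\delta\le(L_1R)^{-1/3}$ | $\Theta(\delta L_0R/L_1)$ |
| $\delta\ge(L_1R)^{-1/3}$ | $\Theta(\delta L_0R/L_1)\,e^{\Theta(\delta^3L_1R)}$ |

For fixed $L_0,L_1,R$ and $\varepsilon\to0$, this gives $\delta^*(\varepsilon)=\Theta\big(\sqrt{\varepsilon/(L_0R^2)}\big)$. Adaptivity removes $M$ from the iteration bound, but it lowers the admissible error from inverse polylogarithmic to polynomial in $\varepsilon$.

## 5 The Hard Examples

One construction gives the lower bound of Theorem 1 and the exponential lower bound of Theorem 2. Define
$$\rho(G):=\int_0^G\frac{ds}{\max\{L_0,L_1s\}}.$$
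This function is concave, and $\rho(G)=G/L_0$ when $L_1G\le L_0$.

**Lemma 4.** *Let $\delta\le1/4$, $0<\kappa\le1/2$ and $G(0)>0$. Put*
$$q:=\frac{\delta^2}{4-\delta^2},\qquad \lambda:=q+\frac{1-q}{1-\kappa},\qquad \ell:=\frac{\kappa\delta R}{2000},$$
$$r(t):=\frac{\delta R}{2}e^{qt},\qquad G(t):=G(0)e^{-\lambda t},\qquad P(t):=G(t)r(t).$$
*Suppose that a positive nondecreasing function $H$ and a number $T\ge0$ satisfy*

- *(i) $\rho(G(0))\le\ell$ and $H(P(0))\le\min\{\ell,\ \delta^3R/10\}$;*
- *(ii) $L_1G(T)\le L_0$, and $H\big((1-\kappa)^2P(t)\big)\ge G(t)/L_0$ for $T\le t\le T+1$.*

*Then there is an instance on which iteration (1) enters a cycle of period two, with $G_k\le G(0)$ and $\Delta_k\ge P(T)/5$ for all $k$.*

*Proof.* See Subsection 6.6.

The iterates of this instance follow an expanding spiral before they cycle. The dimension may be as large as about twice the number of distinct iterates. We make no claim about the exact floor in a fixed dimension.

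To produce the function, we use a version of the interpolation theorem of [11]. Let
$$\Psi(a):=\int_0^{\|a\|}\rho(s)\,ds,\qquad V(a,b):=\Psi(a)-\Psi(b)-\langle\nabla\Psi(b),a-b\rangle .$$

**Lemma 5.** *Suppose that finitely many triples $(x_i,g_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*
$$Q(i,j):=f_j-f_i-\langle g_i,x_j-x_i\rangle-V(g_i,g_j)\ge0\qquad\text{for all }i,j.$$
*Then there is a convex function $f$ satisfying Assumption 2 with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* See Subsection 6.5.

## 6 Missing Proofs

### 6.1 Proof of Lemma 2

Convexity and the Cauchy–Schwarz inequality give $\Delta_k/G_k\le\xi_k\le R_k$. Assumption 3 gives $\langle\tilde g(x_k),x_k-x^*\rangle\ge\xi_k-\delta R_k$. Expanding $R_{k+1}^2$ yields (5).

The point $y=x^*+\xi_k\nabla f(x_k)/G_k$ satisfies $\langle\nabla f(x_k),y-x_k\rangle=0$, so $f(x_k)\le f(y)$. Applying (2) at $x^*$, we get
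$$\Delta_k\le\tfrac12L_0\xi_k^2e^{L_1\xi_k}.$$
Hence $\Delta_k>\bar\Delta$ implies $\xi_k>4\delta R$. The last claim follows by inserting $h_k\le\xi_k$ and $2\delta R_k\le\xi_k/2$ into (5). ∎

### 6.2 Proof of Lemma 3

Let $x,y$ be points with gradient norms at most $\Gamma$, and put $y'=y-(\nabla f(y)-\nabla f(x))/L$. Then $\|y'-y\|\le2\Gamma/L_0$. Bounding $f(y')$ from above by (2) at $y$, and from below by convexity at $x$, gives
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L}.\tag{6}$$

Write $h=h_k$, $b=\nabla f(x_k)-\nabla f(x_{k+1})$ and $\beta=\langle b,\tilde g(x_k)\rangle$. Adding (6) for both orderings of $x_k,x_{k+1}$ gives $\beta\ge\|b\|^2/(Lh)$. In particular, $\|b\|\le Lh$.

Now apply (6) with $y=x_k$ and $x=x_{k+1}$. Since $\Delta_k=Mh$,
$$M\ln\frac{\Delta_{k+1}}{\Delta_k}\le\frac{\Delta_{k+1}-\Delta_k}{h}\le-\sigma G_k+\beta-\frac{\|b\|^2}{2Lh}.$$
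For the gradient norm, Assumption 3 gives
$$G_{k+1}-G_k\le\frac{G_{k+1}^2-G_k^2}{2G_k}\le-\beta+\delta Lh+\frac{\|b\|^2}{2G_k}.$$
Add $3/2$ times the second inequality to the first, and use $\beta\ge\|b\|^2/(Lh)$:
$$M(U_{k+1}-U_k)\le-\sigma G_k+\frac32\delta Lh+\frac{\|b\|^2}{Lh}\Big(\frac{3}{4s}-1\Big).$$
The last term is at most $Lh\,[3/4-s]_+/s$. Finally, $[3/4-s]_+\le[1-s]_+^2$, because $(1-s)^2-(3/4-s)=(s-1/2)^2$. ∎

### 6.3 Proof of Theorem 1 and Corollary 1

**Lower bound.** A function with $L_0$-Lipschitz gradient satisfies Assumption 2 for every $L_1$, so we apply Lemma 4 with $L_1=0$. Take
$$H(\Delta)=\Delta/M,\qquad \kappa=\delta^2,\qquad G(0)=L_0\ell\le M.$$
Condition (i) holds, since $\rho(G(0))=\ell$ and $H(P(0))=\theta\ell\le\ell\le\delta^3R/10$.

Define $T>0$ by $r(T)=M/(L_0(1-\kappa)^2)$. For $t\ge T$ we have $(1-\kappa)^2P(t)/M\ge G(t)/L_0$, so (ii) holds. Furthermore,
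$$P(T)=\frac{\delta^4L_0R^2}{4000}\big((1-\delta^2)^2\theta\big)^{(\lambda-q)/q},\qquad \frac{\lambda-q}{q}=\frac4{\delta^2}+\frac{2}{1-\delta^2}\le\frac4{\delta^2}+3 .$$
For $\delta\le1/4$ we have $(1-\delta^2)^{8/\delta^2+6}\ge e^{-9}$. Since $\theta\le\delta/2\le1/8$, we also have $e^{-9}\delta^4/20000\ge8^{-8}\theta^4\ge\theta^{12}$. Therefore
$$P(T)/5\ge L_0R^2\theta^{4/\delta^2+15}.$$

**Upper bound.** In this part, constants in $O(\cdot)$ depend only on $L_0,L_1,R,M$, and $\delta$ is sufficiently small.

Suppose that $\Delta_k\le e^{3/2}\bar\Delta=O(\delta^2)$. Then $h_k=O(\delta^2)$, and $G_k=O(\delta)$ by (3). It follows from (2) that $\Delta_{k+1}=O(\delta^2)$, and from (3) that $G_{k+1}=O(\delta)$. Thus a single number $\Gamma=O(\delta)$ bounds $G_k$ and $G_{k+1}$ at all such steps. Let $L=L_0(1+O(\delta))$ be the corresponding constant of Lemma 3. Define
$$\eta:=\max\Big\{\delta,\frac\Gamma M\Big\},\quad a:=1-3\eta,\quad p:=\frac{4a^2}{\delta^2},\quad \Lambda:=\frac{2a(1-\eta)M}{\delta L},$$
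$$D_k:=\sqrt{R_k^2+\delta R^2},\quad \bar D:=R\sqrt{1+\delta},\quad \bar U:=\ln\bar\Delta+\frac32,\quad \varepsilon_\delta:=e^{\bar U}\Big(\frac{\bar D}{\Lambda}\Big)^p .$$
We have $\bar D/\Lambda=(1+O(\delta))\theta<1$ and $p=4/\delta^2-O(1/\delta)$. Hence $\varepsilon_\delta\le L_0R^2\theta^{4/\delta^2-C/\delta}$ for a suitable $C$.

Let $\varepsilon\ge\varepsilon_\delta$, and suppose that $\Delta_k>\varepsilon$ for all $k\le N$. Consider the potential
$$\Phi_k:=\min\{U_k,\bar U\}+p\ln D_k .$$
We prove by induction that
$$\Phi_{k+1}\le\Phi_k-\frac{2\delta L_0h_k}{M}\qquad(k<N).\tag{7}$$
The bound $R_0\le R$ and the induction hypothesis give
$$\Phi_k\le\bar U+p\ln\bar D=\ln\varepsilon_\delta+p\ln\Lambda.\tag{8}$$
Since $\min\{U_k,\bar U\}\ge\ln\varepsilon_\delta$, this implies $D_k\le\Lambda$.

*Case 1: $U_k>\bar U$.* Here (8) gives $R_k\le R$. By (4), $G_k\le M$, so $\Delta_k>\bar\Delta$ and $h_k\le\Delta_k/G_k$. Lemma 2 yields $D_{k+1}^2\le D_k^2-2\delta Rh_k$. The first term of the potential cannot increase, and $D_k^2\le2R^2$. Thus
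$$\Phi_{k+1}-\Phi_k\le-\frac{p\delta h_k}{2R}.$$
This proves (7), because $p\ge4$ and $M\ge L_0R$.

*Case 2: $U_k\le\bar U$.* Now $\Delta_k\le e^{3/2}\bar\Delta$, so Lemma 3 applies. With $s$ as in that lemma,
$$h_k\le\frac{\xi_kG_k}{M}\le\eta\xi_k,\qquad \xi_k\ge\frac{\Delta_k}{G_k}=\frac{M}{Ls}.$$
Put $B:=2aM/(\delta LD_k)$. The bound $D_k\le\Lambda$ means that $(1-\eta)B\ge1$. By (5),
$$p\ln\frac{D_{k+1}}{D_k}\le\frac{ph_k}{D_k^2}\big(\delta D_k-(1-\eta)\xi_k\big)\le\frac{Lh_k}{M}\Big(2aB-(1-\eta)\frac{B^2}{s}\Big).$$
The first term of the potential increases by at most $U_{k+1}-U_k$. Lemma 3 and $\sigma\ge1-\eta$ therefore give
$$\Phi_{k+1}-\Phi_k\le\frac{Lh_k}{M}\Big(\frac{[1-s]_+^2-(1-\eta)(B-s)^2}{s}-4\eta B+\frac32\delta\Big).$$
The fraction in the parentheses is nonpositive. This is clear for $s\ge1$, and for $s<1$ it follows from $(1-\eta)(B-s)\ge1-s$. The other two terms sum to at most $-2\delta$. This proves (7).

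Since $\Phi_N\ge\ln\varepsilon_\delta+p\ln(\sqrt\delta R)$, summing (7) and using (8) for $k=0$ gives
$$N\,\frac{2\delta L_0\varepsilon}{M^2}\le p\ln\frac{\Lambda}{\sqrt\delta R}=O\big(\delta^{-2}\ln(1/\delta)\big).$$
This is the claimed iteration bound. (If $\varepsilon\ge\frac12L_0R^2e^{L_1R}$, then $k=0$ already suffices by (2), so rounding only affects $C$.) ∎

**Proof of Corollary 1.** Theorem 1 gives $\ln(1/E(\delta))=(4+o(1))\delta^{-2}\ln(1/\delta)$. For a fixed $a>0$, substitute
$$\delta=a\sqrt{2\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)}.$$
Then $\ln(1/E(\delta))=(a^{-2}+o(1))\ln(1/\varepsilon)$. The formula for $\delta^*$ follows from the monotonicity of $E$.

For $a<1$ and small $\varepsilon$, part 2 of Theorem 1 applies to this $\delta$, and $\delta^{-3}\ln(1/\delta)=O(\ln^{3/2}(1/\varepsilon))$. An oracle with a smaller error also satisfies Assumption 3 with this $\delta$. ∎

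### 6.4 Proof of Theorem 2

The step length $h=H(\Delta)$ of Algorithm 2 solves $\nu/h^2=2L_0/\Delta+2L_1/h$. Hence $H$ is increasing, and
$$\frac{2L_1}{\nu}\le\frac1{H(\Delta)}\le2\sqrt{\frac{L_0}{\Delta}}+4L_1.\tag{9}$$
By (3), $M_k\ge G_k$, so $h_k\le\Delta_k/G_k\le\xi_k$.

**Convergence rate.** Let $\varepsilon\ge\bar\Delta$. Until the gap falls to $\varepsilon$, Lemma 2 shows inductively that $R_k\le R$ and $R_{k+1}^2\le R_k^2-H(\varepsilon)^2/2$. By (9), the number of such steps is at most
$$2R^2/H(\varepsilon)^2\le16L_0R^2/\varepsilon+64L_1^2R^2.$$

**Upper bound on the floor.** We have just shown that $E(\delta)\le\bar\Delta$. This suffices when $\delta L_1R\le1$. Otherwise put
$$\bar R:=Re^{10\delta^3L_1R},\qquad \varepsilon:=\frac{4\delta L_0\bar R}{L_1}.$$
It is enough to prove $E(\delta)\le\varepsilon$. Suppose that $\Delta_k>\varepsilon$ for all $k$.

The preceding paragraph provides an index $k_0$ with $\Delta_{k_0}\le\bar\Delta$ and $R_{k_0}\le R$. We show that $W_k:=\ln R_k+2\delta^2\ln\Delta_k$ decreases by at least $\delta^2h_k/(2\bar R)$ at every step $k\ge k_0$.

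Assume inductively that $W_k\le W_{k_0}$. Since $\bar\Delta/\varepsilon\le2\delta L_1Re^{4\delta L_1R}\le e^{5\delta L_1R}$, we obtain
$$R_k\le R(\bar\Delta/\varepsilon)^{2\delta^2}\le\bar R.$$
By (9), $L_1h_ke^{L_1h_k}\le2/5$. Inequalities (2) and (5) then give
$$\Delta_{k+1}\le\Delta_k-\sigma h_kG_k+\frac25h_k\max\Big\{G_k,\frac{L_0}{L_1}\Big\},\qquad \ln\frac{R_{k+1}}{R_k}\le\frac{h_k(2\delta R_k-\xi_k)}{2R_k^2}.$$

*Case 1: $G_k\ge L_0/L_1$.* Then $\ln(\Delta_{k+1}/\Delta_k)\le-h_kG_k/(2\Delta_k)$. Also,
$$2\delta R_k-\xi_k\le\delta^2R_k^2/\xi_k\le\delta^2R_k^2G_k/\Delta_k.$$
Hence $W_{k+1}-W_k\le-\delta^2h_kG_k/(2\Delta_k)\le-\delta^2h_k/(2\bar R)$.

*Case 2: $G_k<L_0/L_1$.* Then $\xi_k\ge\Delta_k/G_k>4\delta\bar R$, and
$$W_{k+1}-W_k\le-\frac{\delta h_k}{\bar R}+\frac{4\delta^2L_0h_k}{5L_1\varepsilon}=-\frac{4\delta h_k}{5\bar R}.$$

This completes the induction. Since $h_k\ge H(\varepsilon)$, we get $W_k\to-\infty$. That contradicts $\Delta_k>\varepsilon$ and $R_k\ge\xi_k\ge H(\varepsilon)$.

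**A planar lower bound.** Put
$$\hat M:=\frac{\delta L_0R}{8},\quad \Delta:=\frac{\nu\hat M^2}{2(L_0+L_1\hat M)},\quad h:=H(\Delta)=\frac{\Delta}{\hat M},\quad \alpha:=\frac{8\Delta-L_0h^2}{R^2}.$$
Then $L_0h^2\le\Delta\le\hat M^2/L_0$, so $h\le R$ and $0<\alpha\le L_0$. Consider
$$f(u,v)=\frac\alpha2u^2+\frac{L_0}2v^2 .$$
The points $(R/2,\pm h/2)$ have norm at most $R$, gap $\Delta$, and gradients $(\alpha R/2,\pm L_0h/2)$. Since $\alpha R/(L_0h)\le\delta$, the oracle may return $(0,\pm1)$ there. Started at one of these points, the method alternates between them. Thus
$$E(\delta)\ge\Delta\ge\frac{\nu}{128}\cdot\frac{\delta^2L_0R^2}{1+\delta L_1R}.$$
This proves the lower bound when $\delta^3L_1R\le4000$.

**The exponential lower bound.** Let $\delta^3L_1R>4000$. Apply Lemma 4 with $\kappa=1/2$. Then $\ell=\delta R/4000$, $L_1\ell\ge16$ and $\lambda\le2$.

Take $G(0)=(L_0/L_1)e^{L_1\ell-1}$, so that $\rho(G(0))=\ell$. By (9), $H\le1/L_1$, so condition (i) holds.

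Define $T$ by $G(T)=L_0/(6L_1)$. Then $T\ge L_1\ell/2$. For $T\le t\le T+1$,
$$\frac{P(t)}4\ge\frac{e^{-2}\delta L_0R}{48L_1}\ge\frac{L_0}{L_1^2}.$$
Hence (9) gives $H(P(t)/4)\ge1/(6L_1)\ge G(t)/L_0$, and (ii) holds. Since $q\ge\delta^2/4$, we conclude that
$$E(\delta)\ge\frac{P(T)}5\ge\frac{\delta L_0R}{60L_1}\exp\Big(\frac{\delta^3L_1R}{32000}\Big).\qquad∎$$

### 6.5 Proof of Lemma 5

With $\pi$ ranging over probability vectors, define
$$f(x):=\max_\pi\Big\{\sum_i\pi_i\big(f_i+\langle g_i,x-x_i\rangle+\Psi(g_i)\big)-\Psi\Big(\sum_i\pi_ig_i\Big)\Big\}.$$
Maximizing first over all $\pi$ with a given mean $g=\sum_i\pi_ig_i$ shows that $f=(\Psi+\psi)^*$. Here $\psi$ is a polyhedral convex function whose domain is the convex hull of the $g_i$.

The Hessian of $\Psi$ at $g\neq0$ has eigenvalues $\rho'(\|g\|)$ and $\rho(\|g\|)/\|g\|$. Both are at least $1/(L_0+L_1\|g\|)$, and $\Psi$ is quadratic near $0$. Thus the maximizing mean is unique, $f$ is convex and differentiable, and $\nabla f(x)$ equals that mean.

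Let $g=\nabla f(x)$ and $g'=\nabla f(y)$. Then $x-\nabla\Psi(g)\in\partial\psi(g)$, and likewise for $y$. Monotonicity of $\partial\psi$ gives
$$\langle g-g',x-y\rangle\ge\langle g-g',\nabla\Psi(g)-\nabla\Psi(g')\rangle\ge\frac{\|g-g'\|^2}{L_0+L_1\max\{\|g\|,\|g'\|\}}.$$
Assumption 2 follows by the Cauchy–Schwarz inequality.

Finally, take $x=x_j$ and bound $\Psi(\sum_i\pi_ig_i)$ from below by the tangent of $\Psi$ at $g_j$. The expression being maximized is then at most $f_j-\sum_i\pi_iQ(i,j)\le f_j$. It equals $f_j$ when $\pi_j=1$. Hence $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$. ∎

### 6.6 Proof of Lemma 4

We construct finitely many triples in $L^2(\mathbb R)$ and apply Lemma 5 in their linear span. Note that $q\le1/63$, $1\le\lambda\le2$ and $(1+q)/q=4/\delta^2$. Write $r_0=r(0)$, so that $\kappa r_0=1000\,\ell$.

**Step 1: two auxiliary curves.** Choose $\zeta>0$ such that
$$(1+q)\int_0^\infty e^{-qs-\zeta s^2}\,ds=1 .$$
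It exists because the left side decreases continuously from $(1+q)/q$ to $0$ as $\zeta$ grows. Dropping the factor $e^{-qs}$ shows that $\zeta\le(1+q)^2\pi/4<1$.

Let $n(t)\in L^2(\mathbb R)$ be the unit vector proportional to $e^{-2\zeta(\cdot-t)^2}$, and put
$$z(t):=(1+q)\int_0^\infty e^{-qs}n(t+s)\,ds.$$
Integration by parts gives $z'=qz-(1+q)n$. All inner products are invariant under a common shift of time. In particular,
$$K(\tau):=\langle n(t),n(t+\tau)\rangle=e^{-\zeta\tau^2},$$
$$F(\tau):=\langle n(t),z(t+\tau)\rangle=(1+q)\int_0^\infty e^{-qs}K(\tau+s)\,ds .$$

We have $F(0)=1$ and $F'(0)=q-(1+q)=-1$. The function $F$ is an exponential times a Gaussian tail, so it is log-concave. Moreover, $K(\tau+s)\le K(\tau)K(s)\le K(s-\tau)$ for $s,\tau\ge0$. These facts give
$$F(\tau)\le e^{-\tau}\quad(\tau\in\mathbb R),\qquad F(\tau)\le K(\tau)\le F(-\tau)\quad(\tau\ge0).\tag{10}$$
The derivative of $\langle z(t),z(t+\tau)\rangle$ in $t$ is zero. Substituting the formula for $z'$ yields
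$$\langle z(t),z(t+\tau)\rangle=\frac{2}{\delta^2}\big(F(\tau)+F(-\tau)\big),\qquad \|z(t)\|=\frac2\delta.\tag{11}$$

**Step 2: iterates on a spiral.** To each time $t\ge0$ assign the point, gradient and value
$$y(t):=r(t)z(t),\qquad g(t):=G(t)n(t),\qquad (1-\kappa)P(t).$$
Then $\|y(0)\|=R$ and $y'=-(1+q)rv$, where $v:=n-\frac{\delta^2}2z$. By (11), $v$ is a unit vector. For $0\le\tau\le\delta^2/4$, (10) gives
$$\langle n(t),v(t+\tau)\rangle=K(\tau)-\frac{\delta^2}2F(\tau)\ge1-\tau^2-\frac{\delta^2}2\Big(1-\frac\tau2\Big)\ge\sigma .$$
Integrating along the curve, we obtain for such $\tau$
$$\langle n(t),y(t)-y(t+\tau)\rangle\ge\sigma\int_t^{t+\tau}\|y'\|\ge\sigma\max\big\{\|y(t)-y(t+\tau)\|,\ r_0\tau\big\}.\tag{12}$$
So the direction of every such chord is an admissible oracle answer at $y(t)$. For $\tau=\delta^2/4$, the chord has length at least $\delta^3R/10$.

Set $t_0=0$, and let $(x_k,g_k,f_k)$ be the triple assigned to $t_k$. By (i) and continuity, we can choose $t_{k+1}\in(t_k,t_k+\delta^2/4]$ with $\|x_{k+1}-x_k\|=H(f_k)$. While $t_k<T$, these lengths are bounded away from zero. The curve has finite length on $[0,T+1]$, so there is a first index $m$ with $t_m\ge T$. We stop at this index, and note that $t_m\le T+\delta^2/4$.

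We also add the triple $(x_*,g_*,f_*)=(0,0,0)$.

**Step 3: interpolation inequalities on the spiral.** Let $0\le i,j\le m$. Put $\tau=t_j-t_i$, $\bar\tau=\min\{|\tau|,1\}$, $P_i=P(t_i)$ and $\hat G=\max\{\|g_i\|,\|g_j\|\}$. By (10),
$$\langle g_i,x_j\rangle=P_ie^{q\tau}F(\tau)\le P_ie^{-(1-q)\tau}=P_i^\kappa P_j^{1-\kappa}.$$
Since $\langle g_i,x_i\rangle=P_i$, it follows that
$$f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\kappa P_i+(1-\kappa)P_j-P_i^\kappa P_j^{1-\kappa}\ge\kappa\big(\sqrt{P_i}-\sqrt{P_j}\big)^2\ge\frac{\kappa r_0}{9}\hat G\bar\tau^2 .$$
The middle inequality is the refined Young inequality [5]. It amounts to the weighted AM–GM inequality $(1-2\kappa)P_j+2\kappa\sqrt{P_iP_j}\ge P_i^\kappa P_j^{1-\kappa}$. The last inequality uses $1-e^{-(\lambda-q)|\tau|/2}\ge\bar\tau/3$.

Next, $n'\perp n$ and $\|n'\|^2=2\zeta\le2$, so $\|g'(t)\|\le3G(t)$. Concavity gives $G\rho'(G)\le\rho(G)$. Hence, by (i), the curve $\nabla\Psi(g(t))=\rho(G(t))n(t)$ has norm at most $\ell$ and speed at most $3\ell$. Therefore
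$$\|g_i-g_j\|\le3\hat G\bar\tau,\qquad\|\nabla\Psi(g_i)-\nabla\Psi(g_j)\|\le3\ell\bar\tau.\tag{13}$$
By convexity, $V(a,b)\le\langle\nabla\Psi(a)-\nabla\Psi(b),a-b\rangle$. Thus $V(g_i,g_j)\le9\ell\hat G\bar\tau^2$, and
$$Q(i,j)\ge100\,\ell\,\hat G\,\bar\tau^2.\tag{14}$$
Both $V(g_i,0)$ and $V(0,g_i)$ are at most $\ell\|g_i\|$. Since $1-\kappa\ge\kappa$, this gives
$$\min\{Q(i,*),Q(*,i)\}\ge\kappa P_i-\ell\|g_i\|\ge100\,\ell\,\|g_i\|.\tag{15}$$

**Step 4: the cycle.** From now on, $G$, $n$ and $z$ denote the values at time $t_m$. Put
$$\chi:=\sqrt{1-\delta^2/4},\qquad u:=\frac\delta2z,\qquad w:=\frac1\chi\Big(n-\frac{\delta^2}4z\Big).$$
The vectors $u,w$ are orthonormal, and $n=\frac\delta2u+\chi w$. Let
$$\gamma_0:=\chi G,\qquad \gamma_1:=\frac{\sigma G}{2\chi},\qquad \gamma_2:=-\gamma_1.$$
Define two more triples by
$$f_{m+1}=f_{m+2}:=f_m-\frac{\gamma_0+\gamma_1}{2}H(f_m),$$
$$x_{m+1}:=x_m-H(f_m)w,\qquad x_{m+2}:=x_{m+1}-H(f_{m+1})w,$$
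$$g_{m+j}:=\frac{\delta G}2u+\gamma_jw\qquad(j=1,2).$$
The last formula also holds for $j=0$. Both new gradients have norm $G/(2\chi)\le G$. Hence $w$, $w$ and $-w$ are admissible answers at $x_m$, $x_{m+1}$ and $x_{m+2}$, with cosines $\chi\ge\sigma$, $\sigma$ and $\sigma$.

By (i), $f_{m+1}\ge f_m-\ell G\ge(1-\kappa)f_m$. Together with (ii), this yields
$$G/L_0\le H(f_{m+1})\le H(f_m)\le\ell.\tag{16}$$

Write $x_{m+j}=x_m-s_jw$ for $j=0,1,2$. Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=f_m$ and by its derivative, which equals $-\gamma_j$ at $s_j$, is linear between these points, and is constant outside them. By (16), $\varphi$ is convex with $L_0$-Lipschitz derivative. Also $\varphi(s_j)=f_{m+j}$.

Since $L_1G\le L_0$, we have $\Psi(a)=\|a\|^2/(2L_0)$ for $\|a\|\le G$. The conditions $Q\ge0$ among the indices $m,m+1,m+2$ are therefore exactly the inequalities (6) for $\varphi$ with $L=L_0$, and so they hold.

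**Step 5: inequalities between the spiral and the cycle.** Put $\hat x_i:=x_i-\nabla\Psi(g_i)$. Expanding the definition of $Q$ gives, for all indices,
$$Q(i,j)=Q(i,m)+Q(m,j)+\langle g_m-g_i,\hat x_j-\hat x_m\rangle.\tag{17}$$
Fix $j\in\{m+1,m+2\}$. Since $\varphi'$ is nondecreasing and $L_0$-Lipschitz, (16) shows that
$$\hat x_j-\hat x_m=-\hat s\,w,\qquad g_m-g_j=\hat\gamma\,w,\qquad\text{where }0\le\hat s\le2\ell,\quad 0\le\hat\gamma\le2G.$$
Let $i<m$ or $i=*$. By (17) and Step 4, the inequalities $Q(i,j)\ge0$ and $Q(j,i)\ge0$ follow, respectively, from
$$Q(i,m)+\hat s\,\langle g_i-g_m,w\rangle\ge0,\qquad Q(m,i)+\hat\gamma\,\langle w,\hat x_i-\hat x_m\rangle\ge0.\tag{18}$$

For $i=*$, we have $\langle g_*-g_m,w\rangle\ge-G$ and $\langle w,\hat x_*-\hat x_m\rangle=\gamma_0/L_0\ge0$. Both inequalities then follow from (15).

Now let $i<m$ and $\tau=t_m-t_i>0$. By (10),
$$\chi\langle n(t_i),w\rangle=K(\tau)-\frac{\delta^2}4F(\tau)\ge\chi^2K(\tau),$$
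so $\langle g_i,w\rangle\ge\chi Ge^{\tau-\tau^2}$. If $\tau\le1$, this gives $\langle g_i-g_m,w\rangle\ge0$. If $\tau>1$, the same inner product is at least $-G$, while $Q(i,m)\ge100\ell G$ by (14). This proves the first inequality in (18).

For the second, note that $\langle w,x_m\rangle=0$. By (10) and (11),
$$\chi\langle w,z(t_i)\rangle=\tfrac12\big(F(-\tau)-F(\tau)\big)\ge0 .$$
Together with (13), this gives
$$\langle w,\hat x_i-\hat x_m\rangle\ge\frac{r_0}2\big(F(-\tau)-F(\tau)\big)-3\ell\min\{\tau,1\}.$$
If $\tau\le1/2$, then $F(-\tau)-F(\tau)\ge e^{-\tau^2}-e^{-\tau}\ge\tau/4$, so the right side is nonnegative. If $\tau>1/2$, the right side is at least $-3\ell$, while $Q(m,i)\ge25\ell G$ by (14). This proves (18).

**Step 6: conclusion.** Lemma 5 provides a convex $(L_0,L_1)$-smooth function on the span of all $x_i$ and $g_i$ that interpolates every triple. It has the minimizer $x^*=0$, with $f^*=0$ and $\|x_0\|=R$.

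The points $x_0,\dots,x_{m+2}$ are distinct, because $f_0>\dots>f_{m+1}=f_{m+2}$ and $x_{m+1}\ne x_{m+2}$. Define
$$\tilde g(x_k):=\frac{x_k-x_{k+1}}{H(f_k)}\quad(k\le m+1),\qquad \tilde g(x_{m+2}):=-w,$$
and let the oracle be exact elsewhere. By (12) and Step 4, Assumption 3 holds.

Iteration (1) visits $x_0,\dots,x_{m+2}$. Since $f_{m+2}=f_{m+1}$, it then returns to $x_{m+1}$ and cycles. All gradient norms along the trajectory are at most $G(0)$, and the smallest gap is
$$f_{m+1}\ge(1-\kappa)^2P(t_m)\ge\tfrac14e^{-\delta^2/2}P(T)\ge P(T)/5.\qquad∎$$
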